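# Number of new variables and size after forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting variables may enlarge a formula exponentially, and new variables may shrink it back. In the worst case, this takes almost exactly as many new variables as were forgotten. For every large $n$ and every $N$ between $n$ and $n^{\log n/(400\log\log n)}$, some definite Horn formula of size at most $nN$ has at most $n$ variables to retain and $N$ to forget, and every Horn result with $N-t$ new variables has at least $\min(n^{t/60},2^{n^{1/60}})$ clauses. Conversely, $nN+n^{t+1}$ clauses suffice. The lower bound extends to all CNF results whose positive consequences on the retained variables are found by unit propagation. For unrestricted CNF results, $2^t$ clauses are necessary on a second family of definite Horn formulae, which have size polynomial in $N$ and retain more variables than they forget.

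## 1 Introduction

Forgetting is dropping some variables from a formula while keeping everything it says about the others [LLM03]. It serves to hide information, to save memory and to specialize a knowledge base to a task [EK19].

The result may be exponentially larger than the original, even for definite Horn formulae. Liberatore [Lib20] proposed to recover from this by introducing new variables, and formalized the two steps by common equivalence. He anticipated the objection that the second step undoes the first, and replied with a scenario where 980 variables are forgotten and only 14 are introduced.

The reply depends on the numbers. A result as small as the original always exists with 980 new variables: rename the forgotten ones. Nothing is achieved this way. How many new variables does a small result really need?

Two answers would support the method. A fraction of the forgotten variables might always be enough. Or a fixed polynomial in the number of retained variables might be enough, since these are all the result has to talk about. The first answer is proved wrong for arbitrary CNF results, and both are proved wrong for Horn results. On some formulae, a Horn result of polynomial size can save only a constant number of variables, even when the forgotten ones outnumber the retained ones by an arbitrary polynomial.

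Earlier bounds do not locate this threshold. The exponential bound in [Lib20] allows no new variable, and its formula has a small result with half of the variables. Krapivin, Przybocki and Subercaseaux [KPS26] study the least number of clauses when new variables are free. Emdin et al. [EKMS22] bound both quantities: encoding the parity of $n$ variables with $k$ new ones takes about $2^{n/(k+1)}$ clauses. This trade-off is gradual. Halving the new variables only squares the size, and the bound vanishes before $k$ reaches $n$.

The closest results for more than $n$ new variables come from monotone circuits. Göös et al. [GMRS24] give a function with circuits of size $n^{O(\log n)}$ whose circuits of polynomial depth have size $2^{n^{\Omega(1)}}$. A definite Horn formula with $k$ new variables unrolls into $O(k)$ layers of gates. Their theorem therefore gives a Horn formula of quasi-polynomial size whose small Horn results need superpolynomially many new variables. De Rezende et al. [dRFJ+24] obtain a trade-off for circuits of polynomial size, but the increase in size is only polynomial. Both bound depth, which is a stronger kind of restriction to rule out. Neither separates $N$ variables from slightly fewer than $N$.

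The contributions of this article follow, in the order of its sections.

First, formulae are built with at most $n$ retained and $N$ forgotten variables, for every $N$ from $n$ up to a quasi-polynomial in $n$. Each variable a Horn result saves multiplies the lower bound on its clauses by $n^{1/60}$, until it reaches $2^{n^{1/60}}$. This is optimal up to the constants. The bound also holds for non-Horn results that support unit propagation.

Second, a definite Horn result for these formulae with at most $N$ new variables and $n^c$ clauses contains a separate stand-in for all but $120c$ of the forgotten variables.

Third, a weaker bound is proved for $N$ exponential in a small power of $n$. These three results are in Section 3.

Fourth, an explicit Horn formula of size $O(N^9)$ is given for which every CNF result with $k$ new variables has at least $2^{N-k}$ clauses. Nothing is assumed about the result, but this formula retains more variables than it forgets. This is Section 4.

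No bound relies on a complexity assumption. All proofs are in Appendix A.

## 2 Preliminaries

Formulae are sets of non-tautological clauses. Size is the number of literal occurrences. The lower bounds are on the number of clauses, and therefore also hold for size. A clause is Horn if it has at most one positive literal, and definite if it has exactly one. Definite clauses are written as rules $ab\to c$, with a body and a head. An assignment is identified with the set of variables it makes true. Logarithms are in base two, and $[N]=\{1,\dots,N\}$.

The alphabet of a formula $F$ is divided into retained and forgotten variables. A retained variable need not occur in $F$.

**Definition 1.** A *result* of forgetting from $F$ is a formula $G$ that contains no forgotten variable and has the same consequences as $F$ on the retained variables. The variables of $G$ that are not retained are its *new variables*.

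Equivalently, an assignment to the retained variables extends to a model of $G$ if and only if it extends to a model of $F$. This is common equivalence [Lib20], apart from not requiring all retained variables to be mentioned. No relation between new and forgotten variables is assumed.

**Definition 2.** A result $G$ is *propagating* if, for every set $A$ of retained variables consistent with $G$, unit propagation from $G\cup A$ derives every retained variable that $G\cup A$ entails.

Horn results are propagating. So are propagation complete encodings [BM12], and the encodings that enforce arc consistency on the retained variables. Their relation with monotone computation is known [BKNW09]. The following version loses no variable.

**Lemma 1.** *If $F$ is definite Horn and $G$ is a propagating result, then some definite Horn result has no more new variables and no more clauses than $G$.*

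## 3 Horn results

The usual example of exponential forgetting comprises $x_i\to z_i$ and $x_i'\to z_i$ for $i\in[N]$, and $z_1\cdots z_N\to o$. Forgetting all $z_i$ produces $2^N$ clauses. Yet, $N/2$ new variables are enough to avoid any increase in the number of clauses: one represents $z_1z_2$, another $z_3z_4$, and so on, each with four clauses.

This works because $z_1$ and $z_2$ are always needed together. A hard formula has to need its variables in many different combinations.

### 3.1 Summary

The formula has many outputs, each requiring about a quarter of the forgotten variables. A new variable that represents two or more forgotten variables is then usable for only a few outputs.

This is not enough by itself. A new variable might take care of a huge number of forgotten variables for a single output. Section 3.4 proves that this number is limited, unless the result is exponentially large. Section 3.5 averages over the outputs twice. The first average proves that few forgotten variables lack a new variable of their own. The second proves that those few force many clauses.

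### 3.2 The formula

Let $w$ be a sufficiently large power of two, and let $s$ and $N$ be integers with $2\le s\le w^{1/5}$ and $N\le w^s$. Each index $i\in[N]$ is given a different polynomial of degree less than $s$ over the field of $w$ elements. Its graph $L_i$ is a set of $w$ points of the plane over this field. Two graphs share fewer than $s$ points. This is the design of Nisan and Wigderson [NW94].

Let $S_1,\dots,S_m$ be subsets of $[N]$ that cover it, none contained in another. Each $a\in[m]$ has an *output* variable $o_a$ and a block $X_a$ of $w^2$ *input* variables, one for each point of the plane. The set of all inputs is $X$. The set $Q_i$ is the union of the copies of $L_i$ in the blocks $X_a$ such that $i\in S_a$. The formula is

$$
F=\{x\to z_i \mid i\in[N],\ x\in Q_i\}\ \cup\ \Big\{\bigwedge_{i\in S_a}z_i\to o_a \ \Big|\ a\in[m]\Big\}.
$$

Inputs and outputs are retained. The variables $z_i$ are forgotten. A set of inputs entails $o_a$ exactly when it meets $Q_i$ for every $i\in S_a$.

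### 3.3 Supports

Let $G$ be a definite Horn result, possibly cyclic. For a set of inputs $A$, let $cl(A)$ be the set of variables entailed by $G\cup A$. It is obtained by forward chaining.

**Definition 3.** The *support* of a variable $v$ of $G$ is
$$supp(v)=\{i\in[N]\mid v\notin cl(X\setminus Q_i)\}.$$
A new variable *stands for* $z_i$ if its support is $\{i\}$. It is *mixed* if its support has at least two elements.

In words, $i\in supp(v)$ means that every set of inputs that entails $v$ with $G$ also entails $z_i$ with $F$. A variable stands for $z_i$ if it implies $z_i$ in this sense, and implies no other forgotten variable.

**Lemma 2.** *Supports have the following properties.*

1. *Every index in the support of the head of a clause of $G$ is in the support of a variable of its body.*
2. *An input $x$ has support $\{i\mid x\in Q_i\}$. The support of $o_a$ contains $S_a$.*
3. *Every variable of $cl(X_a)$ has its support contained in $S_a$. The only retained variables in $cl(X_a)$ are $o_a$ and those of $X_a$.*

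The third property is the purpose of the blocks. A variable is useless for deriving $o_a$ from $X_a$ as soon as its support has an index outside $S_a$.

### 3.4 One output

A large support is easy to obtain: the head of a single clause may collect the supports of its whole body. What is limited is the number of indices a variable adds to the work of the others. Let

$$r=\lfloor w^{1/3}\rfloor,\qquad \kappa=w\,(16\,s\ln w)^s .$$

**Lemma 3.** *Let $G$ be a definite Horn result with at most $N$ new variables and at most $2^r$ clauses. For every $a$, the indices in $S_a$ can be assigned to the variables of $cl(X_a)\setminus X_a$ so that each index is in the support of its variable, and no variable receives more than $\kappa$ indices.*

The proof is by the approximation method [Raz85, AB87]. It alternates short clauses and short terms as in [BU99, Juk99], and tolerates errors of small probability as in [Ros14]. Two adaptations matter here. The approximation is a fixpoint, so that cycles are not unrolled and each variable is counted once. Also, $\kappa$ does not depend on the number of clauses.

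### 3.5 All outputs

In this subsection,

$$s=\Big\lfloor\frac{\log w}{2\log\log w}\Big\rfloor,\qquad m=w^{11},\qquad \eta=w^{-5},\qquad w^{14}\le N\le w^s .$$

For large $w$, the base $16s\ln w$ is at most $\log^2 w$. Therefore $\kappa\le w^2$.

**Lemma 4.** *There exist sets $S_1,\dots,S_m\subseteq[N]$, none contained in another, such that every index is in at least $(1/4-\eta)m$ of them and every nonempty $B\subseteq[N]$ is contained in at most $(4^{-|B|}+\eta)m$ of them.*

The formula $F$ is built on these sets. A variable standing for $z_i$ serves one index for a quarter of the outputs. A variable with a support of two elements serves two indices for a sixteenth of them. It is half as productive, and larger supports are worse.

**Lemma 5.** *Let $G$ be a definite Horn result with at most $N-t$ new variables, where $t\ge 0$, and with $M\le 2^r$ clauses. Let $u$ be the number of forgotten variables that no new variable stands for. Then $u\ge t$ and $M\ge (w/2)^{(u+t)/8}$.*

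The main theorem follows.

**Theorem 1.** *For every sufficiently large $n$ and every $N$ with $n\le N\le n^{\log n/(400\log\log n)}$, there exists an acyclic definite Horn formula of size at most $nN$, with at most $n$ retained variables and $N$ forgotten variables, such that for every integer $0\le t\le N$:*

- *every propagating result with at most $N-t$ new variables, and in particular every such Horn result, has at least $\min(n^{t/60},\,2^{n^{1/60}})$ clauses;*
- *some definite Horn result with $N-t$ new variables has at most $nN+n^{t+1}$ clauses.*

For example, let $N=n^{100}$. The formula has polynomial size. Propagating results of polynomial size exist if and only if $t$ is bounded by a constant. With $n^{100}-n$ new variables, they have $2^{n^{1/60}}$ clauses or more.

Lemma 5 also tells what the new variables of a small result are.

**Theorem 2.** *Let $F$ be the formula of Theorem 1, and $G$ a definite Horn result with at most $N$ new variables and $M\le 2^{n^{1/60}}$ clauses. For all forgotten variables except at most $120\log M/\log n$, some new variable of $G$ stands for it.*

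Beyond the range of Theorem 1, a single output still proves that the number of new variables cannot be reduced by much.

**Theorem 3.** *For every $0<\gamma\le 1/5$ and infinitely many $n$, there exists a definite Horn formula of size at most $nN$, with $n$ retained variables and $N=2^{n^{\gamma/2+o(1)}}$ forgotten variables, such that every propagating result with at most $N^{1-2\gamma}$ new variables has more than $2^{n^{1/7}}$ clauses.*

## 4 Arbitrary results

A result that is not propagating may guess the values of its new variables instead of deriving them. Supports do not apply to it. A different formula and a different proof are needed.

### 4.1 Summary

The formula expresses reachability. Its vertices are $0,1,\dots,N+1$. Every two vertices $i<j$ are joined by $2N^7$ parallel arcs from $i$ to $j$. Each arc $e$ has two variables $a_e$ and $b_e$, and is active when both are true:

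$$
F_N=\{a_e\,b_e\,y_i\to y_j\mid e \text{ is an arc from } i \text{ to } j\}.
$$

The variables $y_1,\dots,y_N$ are forgotten and the others are retained. With $y_0$ true and $y_{N+1}$ false, the formula says that no active path goes from $0$ to $N+1$. The forgotten variables certify this by a cut, and the cuts are $2^N$.

A result with $k$ new variables is a disjunction of $2^k$ formulae, one for each of their assignments [EKMS22]. If $k$ is too small, one of these formulae serves many cuts. By the Sauer–Shelah lemma, these cuts split some large set of vertices in all possible ways. Short clauses then cannot tell a path through these vertices from a graph with a cut.

This is the top-down method for depth-three circuits [HJP95], which has been combined with shattering before [FGT22, GRSS23]. As described, it only works if the clauses never require an arc to be active. The next two subsections deal with the clauses that do.

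### 4.2 Cores

A *core* of a model $A$ of a formula is a set $E\subseteq A$ such that every set between $E$ and $A$ is a model. Sparse random models have small cores. The proof is by encoding, like Razborov's proof of the switching lemma [Raz95].

**Lemma 6.** *Let $H$ have clauses of at most $W$ literals. Let $A$ contain each element of a given set of variables independently with probability $q\le 1/2$. The probability that $A$ satisfies $H$ but has no core of at most $Wj$ elements is at most $(2Wq)^j$.*

### 4.3 Weights

Let $q=N^{-2}$. The *weight* $\omega(C)$ of a formula is the sum of $q^{|E|}$ over its inclusion-minimal models $E$. It bounds the probability that a random set of density at most $q$ contains a model.

Given a formula $C_Y$ for each $Y\subseteq[N]$, and a set $\sigma\subseteq[N]$, let

$$
C^\sigma=\bigcup_{P\subseteq\sigma}\ \ \bigcap_{Y:\ Y\cap\sigma=P}C_Y .
$$

Unions and intersections are between sets of clauses. A clause is in $C^\sigma$ if some way of splitting $\sigma$ guarantees that it is in $C_Y$.

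**Lemma 7.** *If $N\ge2$ and all clauses of the formulae $C_Y$ have at most $W\le N$ literals, then $\sum_Y\omega(C_Y)$ is at most $55$ times the number of sets $\sigma$ such that $C^\sigma$ is satisfiable.*

When each $C_Y$ is either empty or comprises only the empty clause, this is Pajor's form of the Sauer–Shelah lemma [Paj85], up to the constant. The proof extends his induction.

### 4.4 The bound

The next lemma is about the graph with $N^6$ parallel arcs from $i$ to $j$ for every $0\le i<j\le N+1$, and a single variable for each arc.

**Lemma 8.** *Let $N$ be sufficiently large, $W\le N$ and $K\le 2^N$. Let $H_1,\dots,H_K$ have clauses of at most $W$ literals. If a set of arcs satisfies some $H_h$ exactly when it contains no path from $0$ to $N+1$, then*
$$2^N\le 110\,K\sum_{i<W}\binom Ni .$$

A random restriction turns a result with few clauses into one with short clauses.

**Theorem 4.** *For sufficiently large $N$, every result of forgetting $y_1,\dots,y_N$ from $F_N$ that has $k$ new variables has at least $2^{N-k}$ clauses.*

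Resolving out $t$ of the variables produces one clause for each path through them, $N^{O(t+1)}$ in total. The exponent of the lower bound is therefore optimal up to a factor of order $\log N$.

## 5 Conclusions

The theorems bear on the use of new variables after forgetting as follows.

- New variables help on many formulae, but no general guarantee is possible. On some Horn formulae, every CNF result of polynomial size has all the forgotten variables but logarithmically many to replace.

- For Horn and propagating results, the number of retained variables gives no guarantee either. For every constant $c\ge1$, some Horn formulae of polynomial size need $n^c-O(1)$ new variables to keep their size polynomial.

- Liberatore [Lib20] suggested that the variables introduced to reduce size may reveal hidden facts. Theorem 2 gives a family where this is unavoidable. Apart from a constant number, each forgotten variable of a polynomial-size formula in this family has a stand-in in every polynomial-size definite Horn result that does not use more variables.

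The main open question is whether unrestricted results may need more new variables than a fixed polynomial in $n$ in order to stay polynomial in size. The method of Section 4 cannot prove this. It regards the result as a disjunction of $2^k$ formulae, and every function of $n$ variables is a disjunction of at most $2^n$ terms.

A second question is whether the exact threshold of Theorem 1 persists for exponential $N$, where Theorem 3 only proves $N^{1-2\gamma}$. The loss is all in the bound $\kappa$ of Lemma 3.

## A Proofs

### A.1 Proof of Section 2

**Proof of Lemma 1.** The assignment that makes all variables true satisfies $F$. Hence $G$ has a model where all retained variables are true. Negate throughout $G$ each new variable that is false in this model. This gives a propagating result that is satisfied when all its variables are true. Call it $G$ again, and let $G'$ be the set of its definite clauses.

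Let $A$ be a set of retained variables. The all-true assignment satisfies $G\cup A$, so unit propagation derives only positive literals. Every clause it uses has all its other literals negative, and is therefore in $G'$. As a result, $G'\cup A$ entails the same retained variables as $G\cup A$, which are the same as for $F\cup A$.

An assignment $A$ to the retained variables extends to a model of a definite Horn formula if and only if the formula and $A$ entail no retained variable outside $A$. Therefore $G'$ is a result. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 2.** The set $cl(X\setminus Q_i)$ contains the head of a clause whenever it contains the body. This is the first property.

The retained variables in $cl(A)$ are the same as those entailed by $F\cup A$. They are the inputs in $A$, and the outputs $o_a$ such that $A$ meets $Q_i$ for all $i\in S_a$. This gives the second property.

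If $i\notin S_a$, then $X_a\subseteq X\setminus Q_i$, and therefore $cl(X_a)\subseteq cl(X\setminus Q_i)$. No variable of $cl(X_a)$ has $i$ in its support. For $b\ne a$, the support of $o_b$ contains $S_b\not\subseteq S_a$, so $o_b\notin cl(X_a)$. ∎

**Proof of Lemma 3.** Identify $X_a$ with the plane, so that $Q_i\cap X_a=L_i$ for $i\in S_a$. Keep only the clauses of $G$ whose variables are in $cl(X_a)$ and whose head is not an input. They suffice to derive $cl(A)$ from every $A\subseteq X_a$. The variables in $cl(X_a)\setminus X_a$ are called *internal*. They are at most $N+1\le 2w^s$. Let

$$p=w^{-2/3},\qquad \lambda=16s\ln w,\qquad \varepsilon=w^{-4s}=e^{-\lambda/4}.$$

For large $w$, both $sp\le1/4$ and $16prs\le1$ hold. All probabilities refer to a set $A\subseteq X_a$ that contains each point independently with probability $p$.

*The approximation.* A subset of $X_a$ is *small* if it has fewer than $s$ points. The small sets are at most $w^{2s}$. Each variable $v$ has a family $C_v$ of small sets, and *accepts* the subsets of $X_a$ that meet every member of $C_v$. An input $x$ has $C_x=\{\{x\}\}$ throughout. An internal variable starts with all small sets, including the empty one.

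A *reason* for $v$ is a set of at most $r$ points that is accepted by all body variables of some clause with head $v$. The following step is repeated as long as possible: choose an internal $v$ and a set $R\in C_v$ such that

$$\Pr[A\text{ misses }R\text{ and contains a reason for }v]>\varepsilon,$$

and delete $R$ from $C_v$. The process terminates because the families only shrink.

*At the end, $C_{o_a}$ is empty.* Consider three events, with the final families.

(a) For some clause, all body variables accept $A$, but they do not all accept a common subset of $A$ of at most $r$ points.

Fix the clause, and order the members of the families of its body variables. Start from $T=\emptyset$. As long as $T$ misses a member, add to $T$ a point of $A$ from the first member it misses. In event (a), this goes on for at least $r$ steps, each with fewer than $s$ choices. Hence $A$ contains one of at most $s^r$ fixed sets of $r$ points. Summing over the clauses, the probability is at most $2^r(sp)^r\le2^{-r}$.

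(b) The set $A$ contains a reason for some internal $v$ and misses some $R\in C_v$. Since no step is possible, this has probability at most $2w^s\cdot w^{2s}\cdot\varepsilon=2w^{-s}$.

(c) The set $A$ misses some $L_i$. This has probability at most $w^se^{-pw}=\exp(s\ln w-w^{1/3})$.

For large $w$, the three bounds add up to less than $1/2$. Outside (a) and (b), induction on forward chaining shows that every variable of $cl(A)$ accepts $A$. Outside (c), $o_a\in cl(A)$. Thus $o_a$ accepts $A$ with probability over $1/2$. A given small set is met by $A$ with probability at most $sp\le 1/4$. Therefore $C_{o_a}$ has no member.

*The assignment.* Let $i\in S_a$. A variable $v$ *holds* $i$ if $C_v$ contains a subset of $L_i$. Initially, every variable with $i$ in its support holds $i$, and the inputs among them never stop holding it. At the end, $o_a$ does not hold $i$, although $i\in supp(o_a)$.

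Consider the first step after which some variable $v$ with $i\in supp(v)$ no longer holds $i$. This variable is internal. Assign $i$ to it. Two facts follow.

1. By the end of this step, every small subset of $L_i$ has been deleted from $C_v$.
2. At all times before this step, every reason for $v$ meets $L_i$. Indeed, by Lemma 2 the clause of the reason has a body variable with $i$ in its support. That variable still holds $i$, and accepts the reason.

*The count.* Fix $v$. For a set of points $R$, let $I_R$ be the set of indices $i$ assigned to $v$ such that $R\subseteq L_i$. The claim is that if $R$ is small and $|I_R|\ge w$, then some point $x\notin R$ has $|I_{R\cup\{x\}}|\ge|I_R|/\lambda$.

By Fact 1, $R$ is deleted from $C_v$ no later than the step that assigns any index of $I_R$. Consider the moment just before this deletion. With probability over $\varepsilon$, the set $A$ contains a reason $T$ for $v$ that misses $R$. By Fact 2, every such $T$ meets $L_i$ for all $i\in I_R$.

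For $x\notin R$, let $f_x=|I_{R\cup\{x\}}|/|I_R|$. Then $\sum_{x\in T}f_x\ge1$. Let $H$ be the set of points $x\notin R$ with $f_x\ge1/(2r)$. The points of $T$ outside $H$ contribute at most $1/2$ to the sum. Therefore

$$\Pr\Big[\sum_{x\in A\cap H}f_x\ge\tfrac12\Big]>\varepsilon. \tag{1}$$

The sum $\sum_xf_x^2$ is at most the expected size of $L_i\cap L_j$ for independent uniform $i,j\in I_R$. This is at most $(s-1)+w/|I_R|\le s$. Hence $\sum_{x\in H}f_x\le2rs$.

Suppose that $f_x\le1/\lambda$ for all $x\notin R$. Since $e^y-1\le2y$ on $[0,1]$,

$$
\mathbb E\exp\Big(\lambda\sum_{x\in A\cap H}f_x\Big)\le\exp\Big(2p\lambda\sum_{x\in H}f_x\Big)\le e^{4prs\lambda}\le e^{\lambda/4}.
$$

By Markov's inequality, the probability in (1) is at most $e^{\lambda/4-\lambda/2}=\varepsilon$. This contradiction proves the claim.

If $v$ received more than $\kappa=w\lambda^s$ indices, the claim could be applied $s$ times starting from $R=\emptyset$. It would give $s$ points shared by at least $w$ graphs. Two graphs share fewer than $s$ points. ∎

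**Proof of Lemma 4.** Put each index in each set independently with probability $1/4$. Let $b=\lceil\log_4(2/\eta)\rceil$, which is $O(\log w)$.

Let $B$ be a set with $1\le|B|\le b$. By Hoeffding's inequality, the fraction of sets containing $B$ differs from $4^{-|B|}$ by more than $\eta/2$ with probability at most $2e^{-m\eta^2/2}=2e^{-w/2}$. Such sets $B$ are $2^{O(\log^3w)}$ in number. The probability that some $S_a$ is contained in another is at most $m^2(13/16)^N$.

For large $w$, some choice avoids all these events. A set with more than $b$ elements has a subset of exactly $b$. It is therefore contained in a fraction at most $4^{-b}+\eta/2\le\eta$ of the sets. ∎

**Proof of Lemma 5.** Let $U$ be the set of the $u$ indices $i$ such that no new variable stands for $z_i$. The other indices take $N-u$ different new variables, none of them mixed. The mixed variables are therefore at most $(N-t)-(N-u)=u-t$. In particular, $u\ge t$.

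A mixed variable is *usable* for $a$ if its support is contained in $S_a$. If its support has $b\ge2$ elements, it is usable for a fraction at most $4^{-b}+\eta$ of the outputs. Note that $b\,4^{-b}\le1/8$.

*First average.* By Lemmas 2 and 3, each index of $U\cap S_a$ is assigned either to $o_a$ or to a mixed variable usable for $a$. The output receives at most $w^2$ indices. A variable with $b$ indices in its support receives at most $\min(b,w^2)$. Averaging over $a$,

$$u\,(1/4-\eta)\le w^2+(u-t)(1/8+\eta w^2).$$

For large $w$, this implies $u\le16w^2$.

*Second average.* Let $U_a$ comprise the indices of $U\cap S_a$ that are not in the support of any mixed variable usable for $a$. A support of $b$ elements contains at most $\min(b,u)$ indices of $U$. The average of $|U_a|$ is therefore at least

$$u\,(1/4-\eta)-(u-t)(1/8+\eta u)\ \ge\ \frac{u+t}8-\eta(u+u^2).$$

The last term is less than $1/8$ for large $w$, since $u\le16w^2$ and $\eta=w^{-5}$. Since $8|U_a|$ is an integer, some $a$ has $|U_a|\ge(u+t)/8$.

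*Counting clauses.* Fix this $a$, and identify $X_a$ with the plane. Take $I\subseteq U_a$ with $|I|=\min(|U_a|,\lfloor w/(2s)\rfloor)$. For each $i\in I$, at least $w/2$ points of $L_i$ are on no other graph with index in $I$. Choose one such point $x_i$ for each $i\in I$, and let

$$A=\Big(X_a\setminus\bigcup_{i\in I}L_i\Big)\cup\{x_i\mid i\in I\}.$$

A graph with index outside $I$ loses fewer than $w$ points, so $A$ meets every graph. Hence $o_a\in cl(A)$. Take the clause that first derives $o_a$ from $A$. Its body is contained in $cl(A)\setminus\{o_a\}$.

For each $i\in I$, some variable of this body has $i$ in its support. It is not a new variable: it would either stand for $z_i$ or be mixed and usable for $a$, and $i\in U_a$ excludes both. It is not another output, by Lemma 2. It is therefore an input in $A\cap L_i=\{x_i\}$. The body thus meets $L_i$ exactly in $x_i$.

Different choices of the points give different clauses, so $M\ge(w/2)^{|I|}$. Since $\lfloor w/(2s)\rfloor>r$ and $M\le2^r$, the case $|I|=\lfloor w/(2s)\rfloor$ is impossible. Therefore $I=U_a$. ∎

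**Proof of Theorems 1 and 2.** Let $w$ be the largest power of two with $w^{14}\le n$, and take the parameters of Section 3.5. Since

$$\log(w^s)\ge(1-o(1))\frac{\log^2n}{392\log\log n},$$

the assumption on $N$ gives $w^{14}\le N\le w^s$ for large $n$. The formula has $m(w^2+1)\le n$ retained variables. Its size is at most $2Nmw+m(N+1)\le nN$. For large $n$, both $r\ge n^{1/60}$ and $w/2\ge n^{1/15}$ hold.

By Lemma 1, the lower bound only has to be proved for definite Horn results. If one has at most $N-t$ new variables and $M\le2^{n^{1/60}}$ clauses, Lemma 5 gives

$$M\ge n^{(u+t)/120}\ge n^{t/60}.$$

This is the lower bound of Theorem 1. With $t=0$, the first inequality is Theorem 2.

For the upper bound, resolve out $t$ of the variables $z_i$ and rename the others. Since $|Q_i|\le n$, each of the $m\le n$ clauses with an output as its head becomes at most $n^t$ clauses. The other clauses are at most $nN$. ∎

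**Proof of Theorem 3.** Take the formula of Section 3.2 with $s=\lfloor w^\gamma\rfloor$, $N=w^s$, $m=1$ and $S_1=[N]$. Then $n=w^2+1$ and $\log N=n^{\gamma/2+o(1)}$. The size is at most $nN$. Also, $\kappa=N^{\gamma+o(1)}$, and $r\ge n^{1/7}$ for large $w$.

Suppose that a propagating result has $k\le N^{1-2\gamma}$ new variables and at most $2^r$ clauses. Lemmas 1 and 3 give $N\le(k+1)\kappa\le N^{1-\gamma+o(1)}$, which is false for large $w$. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 6.** Order the clauses of $H$. Let $A$ be a model with no core of at most $Wj$ elements. Starting from $E_0=\emptyset$, build sets $E_i\subseteq A$ with $|E_i|\le Wi$ for $i=1,\dots,j$ as follows.

Since $E_{i-1}$ is not a core, some set between $E_{i-1}$ and $A$ falsifies a clause. Such a clause has all its negated variables in $A$ and no positive variable in $E_{i-1}$. Let $c_i$ be the first clause with these two properties. Since $A$ satisfies it, it has a positive variable $e_i\in A$. Obtain $E_i$ by adding $e_i$ and the negated variables of $c_i$ to $E_{i-1}$.

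The variables $e_i$ are all different, and $e_i$ is not negated in any of $c_1,\dots,c_i$. Let $A'=A\setminus\{e_1,\dots,e_j\}$.

The set $A$ is determined by $A'$ and the position of each $e_i$ in $c_i$. Indeed, suppose that $E_{i-1}$ is known. The negated variables of $c_i$ are in $A'\cup E_{i-1}$, which is a subset of $A$. Therefore $c_i$ is the first clause with all negated variables in $A'\cup E_{i-1}$ and no positive variable in $E_{i-1}$. The position then gives $e_i$, and so $E_i$.

Each $A'$ thus comes from at most $W^j$ sets $A$. The probability of each is $(q/(1-q))^j\le(2q)^j$ times that of $A'$. Summing over $A'$ gives the bound. ∎

**Proof of Lemma 7.** All formulae in this proof have clauses of at most $W$ literals, and $Wq\le1/N$.

*Minimal models.* For every set $E$, at most $W^i$ minimal models of a formula contain $E$ and have $|E|+i$ elements. This is clear for $i=0$. If such a minimal model exists for $i>0$, then $E$ is not a model, and falsifies some clause. Every model containing $E$ also contains one of the positive variables of this clause, which are at most $W$ and are not in $E$. Induction on $i$ applies.

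In particular, every weight is at most $1$. Either $\emptyset$ is the only minimal model, or the weight is at most $\sum_{i\ge1}N^{-i}$.

*Two formulae.* The following inequality holds:

$$\omega(C)+\omega(D)\le(1+4/N)\,\omega(C\cap D)+\omega(C\cup D). \tag{2}$$

The left side counts the sets that are minimal models of at least one of the two formulae, and counts again those that are minimal models of both. The latter are minimal models of $C\cup D$.

Each of the former is a model of $C\cap D$, and contains a minimal model $E$ of it. Those containing a given $E$ are possibly $E$ itself, and at most $2W^i$ sets of $|E|+i$ elements for each $i\ge1$. They contribute at most

$$q^{|E|}\Big(1+2\sum_{i\ge1}N^{-i}\Big)\le q^{|E|}(1+4/N).$$

Summing over $E$ proves (2).

*Induction.* The lemma is proved for families indexed by the subsets of $[d]$, with $(1+4/N)^d$ in place of $55$. This suffices, since $(1+4/N)^N\le e^4<55$.

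The case $d=0$ holds because weights are at most $1$, and are zero on unsatisfiable formulae. For $d>0$ and $Y\subseteq[d-1]$, let

$$I_Y=C_Y\cap C_{Y\cup\{d\}},\qquad U_Y=C_Y\cup C_{Y\cup\{d\}}.$$

For $\sigma\subseteq[d-1]$, the definitions give $I^\sigma=C^\sigma$ and $U^\sigma\supseteq C^{\sigma\cup\{d\}}$. If $I^\sigma$ is satisfiable, so is $C^\sigma$. If $U^\sigma$ is satisfiable, so is $C^{\sigma\cup\{d\}}$. Sum (2) over $Y$, and apply the induction hypothesis to the two families. ∎

**Proof of Lemma 8.** Choose $Y\subseteq[N]$ uniformly. An arc *leaves* $Y$ if it starts in $Y\cup\{0\}$ and ends outside $Y$.

Independently of $Y$ and of the other arcs, make each arc *present* with probability $q=N^{-2}$. Color each present arc red with probability $N^{-3}$, and blue otherwise. Let $A$ be the set of present arcs that do not leave $Y$. It contains no path from $0$ to $N+1$, and so satisfies some $H_h$.

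*Fixing the red arcs.* Apply Lemma 6 for each $Y$ and each $H_h$, with $j=N$. Except with probability $K(2/N)^N\le(4/N)^N$, the set $A$ has a core of at most $N^2$ arcs for some $H_h$ it satisfies. Choose this core without looking at the colors. It contains a red arc with probability at most $1/N$. The probability that some two vertices are joined by no red arc is at most $(N+2)^2e^{-N}$.

Therefore, for large $N$, the set $R$ of red arcs can be fixed so that both of the following hold:

- every two vertices are joined by a red arc;
- given $R$, with probability at least $1/2$ the set $A$ satisfies some $H_h$ and has a core for it with no red arc.

Given $R$, the set $Y$ is still uniform. The other arcs are blue independently of $Y$ and of each other, with probability at most $q$.

*A lower bound on weight.* For a clause $c$, let $c^-$ be $c$ without its literals on red arcs. Let $C_{h,Y}$ comprise the clauses $c^-$ such that $c\in H_h$ and no red arc negated in $c$ leaves $Y$.

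Suppose that $A$ has a core for $H_h$ with no red arc. Then $A\setminus R$ satisfies $C_{h,Y}$. To see this, take a clause $c$ as in the definition, and let $B$ be the set of its negated red arcs. They are present and do not leave $Y$, so $B\subseteq A$. The set $(A\setminus R)\cup B$ is between the core and $A$, and therefore satisfies $c$. It falsifies all literals of $c$ on red arcs. Hence $A\setminus R$ satisfies $c^-$.

In this case the blue arcs contain a minimal model of $C_{h,Y}$. Summing the probabilities,

$$\frac12\le2^{-N}\sum_h\sum_Y\omega(C_{h,Y}). \tag{3}$$

*An upper bound on weight.* Fix $h$, and write $C_Y$ for $C_{h,Y}$. The claim is that $C^\sigma$ is unsatisfiable whenever $|\sigma|\ge W$.

Suppose that it has a model $E$. Since no red arc occurs in $C^\sigma$, this model can be taken disjoint from $R$. Let $\Pi$ be a red path from $0$ to $N+1$ that visits exactly the vertices of $\sigma$ in between. It has more than $W$ arcs. The set $E\cup\Pi$ is shown to satisfy every clause $c\in H_h$.

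If $c$ negates a red arc outside $\Pi$, it is satisfied. Otherwise, its negated red arcs are all in $\Pi$. Some arc $e$ of $\Pi$ is not among them, since $c$ has at most $W$ literals. Let $P$ be the set of vertices of $\sigma$ that precede $e$ on the path, including its start if this is in $\sigma$. Whenever $Y\cap\sigma=P$, the only arc of $\Pi$ that leaves $Y$ is $e$, and therefore $c^-\in C_Y$. This proves $c^-\in C^\sigma$. Hence $E$ satisfies $c^-$, and $E\cup\Pi$ satisfies $c$.

Thus $H_h$ is satisfied by a set containing a path from $0$ to $N+1$, contrary to the assumption. The claim is proved.

By Lemma 7, $\sum_Y\omega(C_{h,Y})\le55\sum_{i<W}\binom Ni$ for every $h$. Substituting in (3) proves the lemma. ∎

**Proof of Theorem 4.** Suppose that a result has $k$ new variables and $M<2^{N-k}$ clauses. Since $F_N$ constrains the retained variables, $M\ge1$, and so $k<N$. Let $W$ be the least nonnegative integer with $N^{W+1}\ge2M$. Then $N^W<2M$ and $W\le N$.

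Set $y_0$ to true and $y_{N+1}$ to false. Independently for each arc $e$, choose one of $a_e$ and $b_e$ uniformly and set it to true. Leave the other free with probability $1/N$, and set it to false otherwise.

Fix a clause and an arc it mentions. The restriction of this arc either satisfies the clause, or leaves one free literal in it, or falsifies all its literals on the arc. Up to symmetry, the probabilities of the first two outcomes are as follows.

| literals on the arc | satisfied | free literal |
|---|---|---|
| $a_e$, or $a_e\vee\neg b_e$ | $1/2$ | $1/(2N)$ |
| $\neg a_e$ | $(1-1/N)/2$ | $1/(2N)$ |
| $a_e\vee b_e$ | $1$ | $0$ |
| $\neg a_e\vee\neg b_e$ | $1-1/N$ | $1/N$ |

Given that one of these two outcomes occurs, the second has probability at most $1/N$. Scan the arcs of the clause in order. It remains unsatisfied with more than $W$ free literals on arcs only if the first $W+1$ such outcomes are all of the second kind. This has probability at most $N^{-W-1}$. The probability that it happens to some clause is at most $1/2$.

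Every two vertices are joined by $2N^6$ arcs with a free variable on average. By Chernoff's bound, all pairs have at least $N^6$ such arcs with probability $1-o(1)$.

Fix a restriction with both properties. Set free variables to false until exactly $N^6$ remain for each pair. Each remaining variable tells whether its arc is active.

The $2^k$ assignments to the new variables now give $2^k$ formulae with clauses of at most $W$ literals. A set of arcs satisfies one of them exactly when it contains no path from $0$ to $N+1$. By Lemma 8,

$$2^N\le110\cdot2^k\cdot2N^{W-1}<\frac{440}N\,2^kM.$$

For $N\ge440$, this contradicts $M<2^{N-k}$. ∎
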